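\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\Lh}{\widehat L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Size-independent convergence of Sum-of-Hermitian-Squares hierarchies from the Lee--Yang theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
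The known general convergence rates for Sum-of-Hermitian-Squares relaxations of the $n$-qubit ground state energy problem take effect only at levels proportional to $n$. We prove a rate that does not depend on $n$ for real Suzuki--Fisher Hamiltonians. Up to single-qubit unitaries, this class contains the Heisenberg antiferromagnet on every weighted bipartite graph, as well as the EPR Hamiltonian and the XY and transverse-field Ising ferromagnets on every weighted graph. For all of them, level $r$ has error $O((\log r)^{-1/5})\|H\|$. We also prove a converse for Hamiltonians built with nonnegative weights from one symmetric two-qubit interaction without one-body terms. Either the interaction is of Suzuki--Fisher type after a rotation, or there are instances on which a constant relative error persists up to level $\Omega(n)$. This determines exactly which of these interactions admit a convergence rate independent of the system size.
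\end{abstract}

\section{Introduction}

Let $H$ be a Hamiltonian on $n$ qubits and let $H_{\min}$ be its smallest eigenvalue. Level $r$ of the \emph{sum-of-Hermitian-squares} (SOHS) hierarchy \cite{HM,PNA} is the lower bound
\begin{equation}\label{eq:sohs}
H_r=\sup\Big\{\lambda\in\R:\ H-\lambda\I=\sum_a A_a^\dagger A_a,\quad \deg A_a\le r\Big\},
\end{equation}
where $\deg A$ is the largest weight of a Pauli string occurring in $A$. For fixed $r$ this is a semidefinite program of size polynomial in $n$. Its low levels are used to certify energies of Heisenberg models \cite{Wang} and to design approximation algorithms for quantum max-cut and the related EPR problem \cite{King,Apte}.

Almasi, Bug\'ar, Rouz\'e and Brown \cite{ABRB}, and independently Klep, Leijenhorst and Magron \cite{KLM}, obtained the first general convergence rates for \eqref{eq:sohs}. They bound the relative error $(H_{\min}-H_r)/\|H\|$ of any local Hamiltonian by a normalized root of a Krawtchouk polynomial. These bounds apply when $r$ is proportional to $n$, where the semidefinite program has exponential size. Such a restriction is unavoidable for general Hamiltonians, because of the classical lower bounds of Grigoriev and Schoenebeck \cite{Gri1,Sch}. The authors of \cite{ABRB} mention the Heisenberg model as a case with more structure, and ask what can be gained from structure. We address the following form of their question: \emph{for which interactions does a fixed level give a fixed accuracy, whatever the number of qubits and the interaction graph?}

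Earlier guarantees of this kind rely on geometry or on weak coupling. A lattice can be cut into blocks with small boundary \cite{And}. On dense graphs one can use product states and conditioning \cite{BH}. The hierarchy reproduces perturbation theory to any given order \cite{Has}, and a local hierarchy converges exponentially on weakly interacting chains \cite{LRB}. None of these arguments covers a strongly interacting system on a sparse expander. For the EPR problem on arbitrary graphs, the best ratio obtained by rounding a low level is, to our knowledge, $0.8395$ \cite{Apte}.

Our answer comes from the quantum Lee--Yang theorem of Asano \cite{Asano} and of Suzuki and Fisher \cite{SF}. The algorithmic use of this theorem was studied in \cite{HMS,WBGL}. It recently gave spectral gaps and efficient quantum algorithms for the EPR problem \cite{BGLW,RT}, and Wei \cite{Wei} obtained classical algorithms that include an approximation scheme for the EPR value on unweighted graphs of bounded degree. We show that the same theorem forces the SOHS hierarchy to converge at a rate independent of $n$.

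\subsection{Results}

A \emph{real Suzuki--Fisher Hamiltonian} is an operator
\begin{equation}\label{eq:SF}
H=-\sum_{e=\{i,j\}}\big(a_eX_iX_j+b_eY_iY_j+c_eZ_iZ_j\big)-\sum_i\big(g_iX_i+h_iZ_i\big),
\qquad c_e\ge\max(|a_e|,|b_e|),\quad h_i\ge0,
\end{equation}
with real coefficients. The signs of $a_e$, $b_e$ and $g_i$ are arbitrary. Its \emph{interaction graph} has the edges $e$ with $c_e>0$. Our main result places no restriction on this graph or on the relative sizes of different edges.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every real Suzuki--Fisher Hamiltonian $H$ on any number of qubits and every $r\ge2$,
\[
H_{\min}-H_r\le \frac{C}{(\log r)^{1/5}}\,\|H\|.
\]
\end{theorem}

The class \eqref{eq:SF} contains the transverse-field Ising ferromagnet ($a_e=b_e=0$), the XY ferromagnet ($a_e=0$, $b_e=c_e$) and the EPR Hamiltonian ($a_e=-b_e=c_e$). Conjugation by single-qubit unitaries does not change $H_r$. Conjugating one side of a bipartite graph by $Y$ turns the Heisenberg antiferromagnet into the EPR Hamiltonian, so that model is covered too.

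The EPR problem asks for the largest eigenvalue of $\sum_e w_e\Pi_e$, where $w_e\ge0$ and $\Pi=\frac14(\I+XX-YY+ZZ)$ projects onto $(\ket{00}+\ket{11})/\sqrt2$. This eigenvalue is at least $\frac12\sum_ew_e$. By Theorem~\ref{thm:main}, level $r$ therefore has integrality gap $1+O((\log r)^{-1/5})$ for the EPR problem and for bipartite quantum max-cut. In particular, the hierarchy is a deterministic polynomial-time approximation scheme for their optimal values on arbitrary weighted graphs.

The proof goes through a statement about geometrically local certificates, which gives better rates on sparse graphs. Write $s_i=|g_i|+\sum_{e\ni i}c_e$.

\begin{theorem}\label{thm:local}
Let $H$ be a real Suzuki--Fisher Hamiltonian and let $k\ge2$ be an integer. Then $H-(H_{\min}-\delta\|H\|)\I$ is a sum of positive semidefinite operators, each acting inside a ball of radius $k$ of the interaction graph, where one can take
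\begin{enumerate}
\item[(i)] $\delta=C(\log k)/k$ in general;
\item[(ii)] $\delta=C\eta^{-3}e^{-\eta k/120}$ if $0<\eta\le1$ and $h_i\ge\eta s_i$ for all $i$.
\end{enumerate}
Here $C$ is absolute. Consequently $H_{\min}-H_r\le\delta\|H\|$ whenever these balls have at most $r$ vertices.
\end{theorem}

For fixed $\eta>0$, however small, (ii) gives an error that is polynomially small in $r$ on graphs of bounded degree and stretched-exponentially small on lattices.

The next theorem shows that the Suzuki--Fisher condition is the exact boundary for a single symmetric interaction. Write $\sigma_i=(X_i,Y_i,Z_i)$. For a real symmetric $3\times3$ matrix $J$, a \emph{$J$-Hamiltonian} is an operator $-\sum_{i<j}w_{ij}\,\sigma_i\cdot J\sigma_j$ with all $w_{ij}\ge0$.

\begin{theorem}\label{thm:dich}
Let $J$ be a real symmetric $3\times3$ matrix.
\begin{enumerate}
\item[(i)] If $\lambda_{\max}(J)=\|J\|$, then every $J$-Hamiltonian satisfies $H_{\min}-H_r\le C(\log r)^{-1/5}\|H\|$ for all $r\ge2$.
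\item[(ii)] If $\lambda_{\max}(J)<\|J\|$, there is $c_J>0$ such that, for all large $n$, some nonzero $J$-Hamiltonian on $n$ qubits satisfies $H_{\min}-H_r\ge c_J\|H\|$ for all $1\le r\le c_Jn$.
\end{enumerate}
\end{theorem}

Thus the worst-case level needed for a small fixed relative error is either bounded or linear in $n$. The dividing line is the one found by Marwaha and Sud \cite{MS} for computational complexity at inverse-polynomial precision: case (i) consists of the interactions that they reduce to their problem EPR$^*$. Theorem~\ref{thm:dich} needs no complexity assumption.

We do not know the optimal rate in Theorem~\ref{thm:main}. It cannot be faster than $r^{-2}$.

\begin{prop}\label{prop:lower}
For $r\ge1$, the EPR Hamiltonian on the unweighted complete graph with $4r+1$ vertices satisfies $H_{\min}-H_r\ge\|H\|/(30r^2)$.
\end{prop}

\subsection{Outline of the proof technique}

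In the eigenbasis of the $X_i$, the ground state of \eqref{eq:SF} in a positive field is a positive function $\psi$ on $\{\pm1\}^n$. The classical ground state transformation writes $H-H_{\min}\I$ as a sum of positive operators, one for each vertex and edge. These operators involve the ratios $\psi(x')/\psi(x)$ at neighbouring points, which depend on all $n$ coordinates.

As in the kernel method of \cite{ABRB}, we lower the degree by a linear map that fixes constants. Our map depends on $H$: it truncates a power series in a function of the coupling strength. The coefficient of order $k$ depends only on a ball of radius $k$. The Lee--Yang theorem shows that single-flip ratios have nonnegative real part at complex couplings, and this makes the series converge far outside the perturbative regime. Expanding through a zero-free region is Barvinok's method \cite{Bar}; here it is applied to the certificate itself. This proves Theorem~\ref{thm:local} in Section~\ref{sec:cert}.

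On a general weighted graph a ball can contain every vertex, so Section~\ref{sec:reduce} reduces the degree. Edges that are weak compared with one of their endpoints act only through Bloch vectors, as in \cite{BH}. We bound their energy by a sum of one-site quadratic functions, and realize each quadratic function by coupling the site to a bounded number of EPR pairs. The functions can be chosen so that the new Hamiltonian is again of the form \eqref{eq:SF}. A fixed point argument makes the bound almost tight. Section~\ref{sec:dich} proves Theorem~\ref{thm:dich} by a reduction from linear equations modulo $2$.

\section{Preliminaries}

\subsection{Notations}

We write $\D$ for the open unit disc. Outside Section~\ref{sec:dich}, the constants in $O(\cdot)$ are absolute. For $H$ as in \eqref{eq:SF}, put
\[
W=\sum_ec_e+\sum_i(|g_i|+h_i).\qquad\text{Then}\qquad \sum_is_i\le2W,\qquad W/2\le\|H\|\le3W .
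\]
For the lower bound on $\|H\|$, evaluate $H$ in $\ket{0^n}$ to get $\sum c_e+\sum h_i\le\|H\|$, and compare two opposite eigenvectors of the $X_i$ to get $\sum|g_i|\le\|H\|$.

A vector $\psi=\sum_{s\in\{0,1\}^n}\psi_s\ket s$ is identified with the polynomial $\psi(z)=\sum_s\psi_sz^s$, where $z^s=\prod_iz_i^{s_i}$. Up to the factor $2^{n/2}$, its values on the cube $\{\pm1\}^n$ are the amplitudes of $\psi$ in the eigenbasis of the $X_i$. On functions on the cube, $X_i$ is multiplication by $x_i$. The operator $Z_T=\prod_{i\in T}Z_i$ acts by $(Z_T\psi)(x)=\psi(x^T)$, where $x^T$ is $x$ with the coordinates in $T$ negated. We identify a function on the cube with the corresponding multiplication operator. Since $Y_iY_j=-X_iX_jZ_iZ_j$,
\begin{equation}\label{eq:cube}
H=-\sum_ih_iZ_i-U-\sum_eK_eZ_e,\qquad U=\sum_{e=\{i,j\}}a_ex_ix_j+\sum_ig_ix_i,\qquad K_e=c_e-b_ex_ix_j .
\end{equation}
Note that $0\le K_e\le2c_e$ and that $K_e$ commutes with $Z_e$.

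We use Carath\'eodory's inequality: if $\sum_pF_p\omega^p$ has nonnegative real part on $\D$, then $|F_p|\le2\re F_0$ for $p\ge1$.

\subsection{Pseudo-states}\label{sec:pseudo}

A \emph{pseudo-state of level $r$} is a linear functional $L$ on $n$-qubit operators with $L(\I)=1$ and $L(A^\dagger A)\ge0$ whenever $\deg A\le r$. If $\deg H\le2r$, then $H_r$ is the minimum of $L(H)$ over these functionals. This is semidefinite duality, the normalized trace being strictly feasible. A positive semidefinite operator on at most $r$ qubits is the square of an operator on the same qubits, so $L$ restricts to a true state on any $r$ qubits.

Pseudo-states can be sent through a separate channel at each site. The resulting functional $\Lh$ satisfies $\Lh(A^\dagger A)\ge0$ whenever $A$ is a sum of operators that each act on at most $r$ sites. Indeed, dilate the channels to a product unitary $V$ with ancillas in the state $\ket0$. Then $\Lh(A^\dagger A)=\sum_aL(A_a^\dagger A_a)$, where $a$ runs over a basis of the ancillas and $A_a=\bra aV^\dagger AV\ket0$ has degree at most $r$.

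\subsection{Stable vectors}

A polynomial, or the corresponding vector, is \emph{stable} if it has no zero with all variables in $\D$. Part (i) of the next lemma is the form of the quantum Lee--Yang theorem \cite{Asano,SF} that we need; see also \cite{WBGL}. Both lemmas are proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:LY}
\begin{enumerate}
\item[(i)] Let $H$ be as in \eqref{eq:SF}, except that the $h_i$ may be complex with $\re h_i\ge0$. Then $e^{-\beta H}\ket{0^n}$ is stable for all $\beta\ge0$.
\item[(ii)] If all $h_i$ are real and positive, then the ground state of $H$ is unique, is stable, and can be chosen positive on the cube. It is the limit of $e^{-\beta H}\ket{0^n}$, normalized, as $\beta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:var}
Let $\psi$ be a real stable vector, let $0<\tau\le1$, and let $\phi$ be the unit vector proportional to $e^{\tau\sum_jZ_j}\psi$. For $\alpha\in\{x,y,z\}$ and $w\in\R^n$,
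\[
\Var_\phi\Big(\sum_jw_j\sigma_j^\alpha\Big)\le\frac{16}{\tau}\,\|w\|_1\|w\|_\infty .
\]
\end{lemma}

\section{Construction of the certificate}\label{sec:cert}

Assume that $0<\eta\le1$ and $h_i\ge\eta s_i$ for all $i$. A qubit with $h_i=0$ then does not occur in $H$, so we may assume that all $h_i>0$. Define
\[
H(\lambda)=-\sum_ih_iZ_i-\lambda\Big(U+\sum_eK_eZ_e\Big).
\]
For $\lambda>0$ let $\psi_\lambda$ be its positive ground state, and put $R_T(x,\lambda)=\psi_\lambda(x^T)/\psi_\lambda(x)$. For $e=\{i,j\}$ we have $R_e(x,\lambda)=R_i(x,\lambda)R_j(x^{\{i\}},\lambda)$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
\sum_ih_iR_i(x,\lambda)+\lambda U(x)+\lambda\sum_eK_e(x)R_e(x,\lambda)=-E(\lambda),
\end{equation}
where $E(\lambda)$ does not depend on $x$ and $E(1)=H_{\min}$.

\begin{prop}\label{prop:ratio}
Each function $R_i(x,\cdot)$ extends holomorphically to
$\Omega=\{\re\lambda>0\}\cup\{|\lambda|<\eta/25\}$,
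and the extension has the following properties.
\begin{enumerate}
\item[\bf(P1)] $\re R_i(x,\lambda)\ge0$ on $\Omega$, and $R_i(x,0)=1$.
\item[\bf(P2)] The Taylor coefficient of order $p$ at $\lambda=0$ is real, and depends only on the $x_j$ with $j$ within distance $p$ of $i$.
\end{enumerate}
\end{prop}

We construct the extension separately on the half-plane and on the disc. The two agree on the interval $(0,\eta/25)$, and hence on the half-disc where both are defined.

\subsection{The half-plane}

Let $\re\lambda>0$. By Lemma~\ref{lem:LY}(i), the vector $e^{-\beta H(\lambda)/\lambda}\ket{0^n}$ is stable. Divide it by its constant coefficient and call the result $\psi_{\beta,\lambda}$. It is holomorphic in $\lambda$.

A stable polynomial of degree at most $n$ with constant term $1$ is bounded by $2^n$ on $\overline\D^n$, as one sees by factoring its restriction to a line through the origin. For real $\lambda$, Lemma~\ref{lem:LY}(ii) shows that $\psi_{\beta,\lambda}$ converges to $\psi_\lambda$, normalized in the same way. By Vitali's theorem, $\psi_\lambda$ extends holomorphically to the half-plane. It is stable there by Hurwitz's theorem.

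Fix $x$ in the cube. The function $\lambda\mapsto\psi_\lambda(x)$ is the uniform limit, as $\rho\uparrow1$, of the zero-free functions $\lambda\mapsto\psi_\lambda(\rho x)$. It is positive for real $\lambda$, so it has no zeros, again by Hurwitz's theorem. Thus $R_i(x,\cdot)$ is holomorphic. Write $\psi_\lambda(z)=A+Bz_i$, with $A$ and $B$ independent of $z_i$. Stability and continuity give $|B|\le|A|$ on $\overline\D^{n-1}$, and therefore
\[
\re R_i(x,\lambda)=\re\frac{A-Bx_i}{A+Bx_i}=\frac{|A|^2-|B|^2}{|A+Bx_i|^2}\ge0 .
\]

\subsection{The disc}

We use the Kirkwood--Thomas expansion \cite{KT} in the fixed point form of \cite{DK}, with a norm adapted to unequal weights. Expand functions on the cube as $F=\sum_S\hat F(S)\prod_{i\in S}x_i$, and put
\[
\|F\|_1=\sum_S|\hat F(S)|,\qquad |F|_l=\sum_{S\ni l}|\hat F(S)|,\qquad \nabla_TF(x)=F(x^T)-F(x).
\]
The norm $\|\cdot\|_1$ is submultiplicative, and $|FG|_l\le|F|_l\|G\|_1+\|F\|_1|G|_l$. With $h(S)=\sum_{i\in S}h_i$, define a norm on functions of mean zero by
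\[
\|u\|_*=\max_l\frac2{h_l}\sum_{S\ni l}h(S)|\hat u(S)| .
\]
The map $\nabla_T$ multiplies $\hat u(S)$ by $-2$ if $|S\cap T|$ is odd, and by $0$ otherwise. Hence $\|u\|_*\le t$ implies
\begin{equation}\label{eq:grad}
\|\nabla_iu\|_1\le t,\qquad\|\nabla_eu\|_1\le2t,\qquad\sum_ih_i|\nabla_iu|_l\le th_l,\qquad\sum_ec_e|\nabla_eu|_l\le\frac{th_l}\eta .
\end{equation}
The last bound follows from the third, since $|\nabla_eu|_l\le\sum_{i\in e}|\nabla_iu|_l$ and $s_i\le h_i/\eta$.

Set
\[
\mathcal N(u,\lambda)=\sum_ih_i\big(e^{\nabla_iu}-1-\nabla_iu\big)+\lambda\Big(U+\sum_eK_ee^{\nabla_eu}\Big).
\]
The function $e^u$ is an eigenvector of $H(\lambda)$ exactly when $\sum_ih_i\nabla_iu+\mathcal N(u,\lambda)$ is constant. For $u$ of mean zero this says that $u=\Gamma(u,\lambda)$, where $\Gamma$ is the function of mean zero with coefficients $\hat{\mathcal N}(S)/(2h(S))$ for $S\ne\emptyset$. We have $|U|_l\le s_l$, $\sum_e|K_e|_l\le s_l$ and $\|K_e\|_1\le2c_e$. Together with \eqref{eq:grad}, this gives
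\[
\|\Gamma(u,\lambda)\|_*=\max_l\frac{|\mathcal N(u,\lambda)|_l}{h_l}\le t(e^t-1)+\frac{|\lambda|}\eta\big(1+e^{2t}+2te^{2t}\big).
\]
For $t=1/4$ and $|\lambda|<\eta/25$ the right side is less than $1/4$.

The iterates of $\Gamma(\cdot,\lambda)$ started at $u=0$ are therefore holomorphic on this disc, have norm at most $1/4$, and vanish at $\lambda=0$. If $u=\sum_{p\ge1}u_p\lambda^p$, the coefficient of $\lambda^p$ in $\mathcal N(u,\lambda)$ involves only $u_1,\dots,u_{p-1}$. So each Taylor coefficient of the iterates is eventually constant, and by the Cauchy estimates they converge to a holomorphic fixed point $u$ with real coefficients. For $0<\lambda<\eta/25$ the eigenvector $e^u$ is positive, so it is the ground state. Thus $R_i=e^{\nabla_iu}$ extends to the disc, and \textbf{(P1)} holds there because $|\nabla_iu|\le1/4$.

For \textbf{(P2)}, we show by induction that every set $S$ occurring in $u_p$ has diameter at most $p$ in the interaction graph. The coefficient of $\lambda^p$ in $\mathcal N$ is a combination of $U$ (if $p=1$) and of terms
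\[
\prod_a\nabla_iu_{p_a}\quad\Big(\text{at least two factors, }\sum_ap_a=p\Big),\qquad K_e\prod_a\nabla_eu_{p_a}\quad\Big(\sum_ap_a=p-1\Big).
\]
In the first kind, the set contributed by each factor contains $i$. In the second kind it meets $e$. In both cases the union has diameter at most $p$, which completes the induction. Every set occurring in $\nabla_iu_p$ contains $i$, so \textbf{(P2)} follows from $R_i=e^{\nabla_iu}$. This proves Proposition~\ref{prop:ratio}.

\subsection{Proof of Theorem~\ref{thm:local}}

We prove (ii) first. Let
\[
\varphi(\omega)=\frac\eta{50}\Big(\omega+\frac\omega{1-\omega}\Big).
\]
This function maps $\D$ into $\Omega$. Indeed, $\re\frac{\omega}{1-\omega}>-\frac12$ on $\D$, so $\re\varphi>0$ when $\re\omega\ge\frac12$. When $\re\omega<\frac12$ we have $|\omega|<|1-\omega|$, so $|\varphi|<\eta/25$. There is a unique $\omega_0\in(0,1)$ with $\varphi(\omega_0)=1$, and it satisfies $\omega_0\le(1+\eta/50)^{-1}\le e^{-\eta/60}$.

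For $F$ holomorphic on $\Omega$, write $F(\varphi(\omega))=\sum_pF_p\omega^p$ and define
\[
\Phi(F)=\sum_{p=0}^kF_p\,\omega_0^p .
\]
By \textbf{(P1)} and Carath\'eodory's inequality, the coefficients $F_p$ of $F=R_i$ are at most $2$ in modulus. Those of $F=\lambda$ are at most $1$, so those of $F=\lambda R_e$ are at most $4(p+1)^2$. For each of these functions, and uniformly in $x$,
\begin{equation}\label{eq:tail}
|\Phi(F)-F(1)|\le\xi:=4\sum_{p>k}(p+1)^2\omega_0^p=O\big(\eta^{-3}e^{-\eta k/120}\big).
\end{equation}
Since $\varphi(0)=0$, property \textbf{(P2)} shows that $\Phi(R_i)$ is a real function of the coordinates in the ball of radius $k$ around $i$. The same holds for $\Phi(\lambda R_e)$ when $i\in e$, because it uses $R_e$ only up to order $k-1$.

Consider the operators
\[
P_i=h_i\big(\Phi(R_i)-Z_i\big)+\xi h_i,\qquad
P_e=K_e\big(\Phi(\lambda R_e)-Z_e\big)+2\xi c_e,\qquad
P_0=\big(\Phi(\lambda)-1\big)U+\xi\|U\|_1 .
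\]
On each pair $\{x,x^T\}$, the operator $R_T(\cdot,1)-Z_T$ is a matrix $\left(\begin{smallmatrix}R&-1\\-1&1/R\end{smallmatrix}\right)$ with $R>0$, so it is positive semidefinite. By \eqref{eq:tail}, $P_i$ and $P_e$ are positive semidefinite, and each acts inside a ball of radius $k$. The operator $P_0$ is a sum of positive semidefinite operators on single vertices and edges.

Equation \eqref{eq:eig} extends to $\Omega$ by the identity theorem. Applying $\Phi$ to it gives the exact identity
\[
P_0+\sum_iP_i+\sum_eP_e=H-\Phi(E)+\xi B,\qquad B=\sum_ih_i+2\sum_ec_e+\|U\|_1\le3W .
\]
Evaluating \eqref{eq:eig} at any single $x$ and using \eqref{eq:tail} gives $|\Phi(E)-H_{\min}|\le\xi B$. Hence $H-H_{\min}+6\xi W$ has the required decomposition, which proves (ii).

For (i), apply (ii) to $\widetilde H=H-\eta\sum_is_iZ_i$. We have
\[
H=\widetilde H+\eta\sum_is_i(\I+Z_i)-\eta\sum_is_i,\qquad\widetilde H_{\min}\ge H_{\min}-\eta\sum_is_i .
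\]
So one can take $\delta=O(\eta+\eta^{-3}e^{-\eta k/120})$. Choose $\eta=480(\log k)/k$ if this is at most $1$. Otherwise it suffices to bound each Pauli term of $H$ separately. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:reduce}

Let $H\ne0$ be as in \eqref{eq:SF}. Fix $0<\eps\le1/2$ and put $N=\lceil\eps^{-10}\rceil$. Call an edge $e$ \emph{heavy} if $c_e\ge s_i/N$ at both of its endpoints, and \emph{light} otherwise. Each vertex lies on at most $N$ heavy edges. Orient each light edge as $i\to j$ so that $c_{ij}<s_j/N$, and write $i\sim j$ if $\{i,j\}$ is light. With $J_e=\diag(a_e,b_e,c_e)$, which has norm $c_e$,
\[
H=H^{\rm hv}-Q(\sigma),\qquad Q(u)=\sum_{i\to j}u_i\cdot J_{ij}u_j,
\]
where $H^{\rm hv}$ consists of the heavy edges and all the fields.

\subsection{An auxiliary Hamiltonian of bounded degree}

Let $\mathcal M$ be the compact convex set of families $m=(m_i)$ of vectors in $\R^3$ with $|m_i|\le1$, $m_i^y=0$ and $m_i^z\ge0$. For $m\in\mathcal M$ put $\bar m_i=m_i+(0,0,\eps)$. For $i\sim j$ define the convex function
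\[
q_{ij}(u)=\big(u-\tfrac12\bar m_i\big)\cdot J_{ij}\bar m_j+\frac{c_{ij}\bar m_j^z}{2\bar m_i^z}\,|u-\bar m_i|^2 .
\]
Expanding gives
\begin{equation}\label{eq:split}
q_{ij}(u)+q_{ji}(v)-u\cdot J_{ij}v=\frac{c_{ij}}2\Big(\frac{\bar m_j^z}{\bar m_i^z}|u-\bar m_i|^2+\frac{\bar m_i^z}{\bar m_j^z}|v-\bar m_j|^2\Big)-(u-\bar m_i)\cdot J_{ij}(v-\bar m_j)\ \ge0 .
\end{equation}
At $(u,v)=(m_i,m_j)$ this quantity is at most $2\eps c_{ij}$. So the functions $q_i=\sum_{j\sim i}q_{ij}$ satisfy
\begin{equation}\label{eq:tight}
\sum_iq_i(m_i)\le Q(m)+2\eps W .
\end{equation}
The weight in $q_{ij}$ is chosen so that the term linear in $u^z$ cancels. There is no term linear in $u^y$, and therefore
\[
q_i(u)=\frac{\kappa_i}2|u|^2+\ell_iu^x+\gamma_i,\qquad 0\le\kappa_i\le2s_i/\eps,\qquad|\ell_i|\le s_i+\kappa_i .
\]

For each $i$, add $N$ new pairs of qubits, indexed by $(i,t)$ with $1\le t\le N$. Let $\Pi_{it}$ be the EPR projector on such a pair and let $\sigma_{it}$ be the Pauli vector of its first qubit. Define
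\begin{equation}\label{eq:aux}
H'(m)=H^{\rm hv}-\sum_i(\ell_iX_i+\gamma_i)+\sum_i\frac{\kappa_i}N\sum_{t=1}^N\Big(\frac2{\eps^2}(\I-\Pi_{it})-\frac1\eps\,\sigma_i\cdot\sigma_{it}\Big).
\end{equation}
Up to an additive constant, $H'(m)$ is a real Suzuki--Fisher Hamiltonian. Its interaction graph has degree at most $2N$, and its total weight is $W'=O(W/\eps^3)$. The next two lemmas compare it with $H$, first on true states and then on pseudo-states.

\subsection{True states}

\begin{lemma}\label{lem:true}
There is $m\in\mathcal M$ with $H'(m)_{\min}\ge H_{\min}-O(\eps W)$.
\end{lemma}

\begin{proof}
Let $M$ be the sum of the $Z$ operators of all $n'=n(2N+1)$ qubits, and let $H''=H'(m)-(\eps W/n')M$. By Lemma~\ref{lem:LY}(ii), $H''$ has a unique positive normalized ground state $\psi$. It is stable, and it depends continuously on $m$. Put $\tau=\eps^4$ and let $\phi$ be the unit vector proportional to $e^{\tau M}\psi$. We write $\ev\cdot$ for expectations in $\phi$.

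The vector $\phi$ is positive on the cube, so $\ev{Y_i}=0$ and $\ev{Z_i}\ge0$. Thus $m\mapsto(\ev{\sigma_i})_i$ maps $\mathcal M$ continuously into itself. By Brouwer's theorem we can choose $m$ with $\ev{\sigma_i}=m_i$ for all $i$.

The vector $\phi$ is an eigenvector of $e^{\tau M}H''e^{-\tau M}$ with eigenvalue $H''_{\min}$. Conjugating term by term shows that this operator is within $\eps W+O(\tau W')$ of $H'(m)$ in norm. Hence
\begin{equation}\label{eq:tilt}
\ev{H'(m)}\le H'(m)_{\min}+O(\eps W).
\end{equation}

Let $v_{it}=\ev{\sigma_{it}}$, and let $\varrho$ be the reduced state of the pair $(i,t)$. The EPR state has Bloch vector zero, so
\[
|v_{it}|\le\tr|\varrho-\Pi_{it}|\le2\sqrt{1-\ev{\Pi_{it}}}.
\]
By Lemma~\ref{lem:var}, each component of $\frac1N\sum_t\sigma_{it}$ has variance at most $16/(N\tau)\le16\eps^6$. Its covariance with a component of $\sigma_i$ is therefore at most $4\eps^3$ in modulus. It follows that the $i$th term of the last sum in \eqref{eq:aux} has expectation at least
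\[
\frac{\kappa_i}N\sum_t\Big(\frac{|v_{it}|^2}{2\eps^2}-\frac{m_i\cdot v_{it}}\eps\Big)-12\eps^2\kappa_i\ \ge\ -\frac{\kappa_i}2|m_i|^2-24\eps s_i .
\]
Summing over $i$ and using \eqref{eq:tight}, we get
\[
\ev{H'(m)}\ge\ev{H^{\rm hv}}-\sum_iq_i(m_i)-O(\eps W)\ge\ev{H^{\rm hv}}-Q(m)-O(\eps W).
\]
Finally, $Q(\sigma)=\sum_j\sigma_j\cdot F_j$ with $F_j=\sum_{i:\,i\to j}J_{ij}\sigma_i$. By Lemma~\ref{lem:var} and the choice of orientation, each component of $F_j$ has variance at most $16s_j^2/(N\tau)$. So $|\ev{Q(\sigma)}-Q(m)|=O(\eps^3W)$, and $\ev{H'(m)}\ge\ev H-O(\eps W)$. Since $\ev H\ge H_{\min}$, the lemma follows from \eqref{eq:tilt}.
\end{proof}

\subsection{Pseudo-states}

\begin{lemma}\label{lem:pseudo}
Let $m\in\mathcal M$, let $b\ge1$ be an integer, and let $L$ be a pseudo-state of level at least $3N^2b$ on the original qubits. There is a linear functional $L'$ on the enlarged system such that $L'(\I)=1$, $L'(P)\ge0$ for every $P\succeq0$ acting on at most $b$ qubits, and
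\[
L'(H'(m))\le L(H)+O(\eps W).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a weak measurement.} Apply the following channel to each qubit $i$. Its output is a qubit together with a classical vector $y_i\in\R^3$. With probability $1-\eps$, leave the qubit alone and set $y_i=0$. With probability $\eps$, measure along a uniformly random coordinate axis and replace the qubit by the maximally mixed state. In this case $y_i$ is the signed unit vector of the outcome, multiplied by $3(1-\eps)/\eps$.

In the Heisenberg picture, both $\sigma_i$ and $y_i$ are mapped to $(1-\eps)\sigma_i$. So the functional $\Lh$ of Section~\ref{sec:pseudo} satisfies
\begin{equation}\label{eq:weak}
|\Lh(H)-L(H)|=O(\eps W).
\end{equation}
We use the semi-inner product $\Lh(\sum_\alpha A_\alpha^\dagger B_\alpha)$ on triples of operators, and write $\|\cdot\|_L$ for its seminorm. Every operator to which we apply it is a sum of terms on at most $3N^2$ sites, so the Cauchy--Schwarz inequality is available.

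We also use Maurey's sampling argument. Suppose that $A=\sum_ec_eA_e$, where $\|A_e\|_L\le\Lambda$ and $\sum_ec_e\le s$. Then some linear combination of at most $N$ of the $A_e$ is within $s\Lambda/\sqrt N$ of $A$. To see this, draw $N$ independent indices with probabilities proportional to $c_e$ and compute the expected squared error of the empirical mean.

\emph{Step 2: replacing spins by classical vectors.} Let $F_j$ be as in the previous proof. The operators $\sigma_i-y_i$ are mapped to zero in the Heisenberg picture, so terms at different sites are orthogonal. Hence
\[
\Big\|F_j-\sum_{i:\,i\to j}J_{ij}y_i\Big\|_L^2\le\frac{27}{\eps^2}\sum_{i:\,i\to j}c_{ij}^2\le\frac{27s_j^2}{\eps^2N}.
\]
By sampling, there are a set $S_j$ of at most $N$ sites and a function $F_j'$ of $(y_l)_{l\in S_j}$ with $\|F_j-F_j'\|_L=O(\eps s_j)$.

The restriction of $\Lh$ to $S_j\cup\{j\}$ is a true state. Let $\nu_j$ be the Bloch vector of qubit $j$ in this state, conditioned on $(y_l)_{l\in S_j}$; set it to zero on outcomes of probability zero. Then $|\nu_j|\le1$, $\|\sigma_j-\nu_j\|_L\le\sqrt3$ and $\Lh((\sigma_j-\nu_j)\cdot F_j')=0$. By Cauchy--Schwarz,
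\[
\Lh(Q(\sigma))=\sum_j\Lh(\nu_j\cdot F_j)+O(\eps W)=\sum_i\Lh(\sigma_i\cdot G_i)+O(\eps W),\qquad G_i=\sum_{j:\,i\to j}J_{ij}\nu_j .
\]
By sampling again, $G_i$ is within $s_i/\sqrt N$ of a function of at most $N^2$ outcomes. Let $S_i'$ consist of the sites of these outcomes together with $S_i$. Let $\mu_i$ be the Bloch vector of qubit $i$ conditioned on $(y_l)_{l\in S_i'}$. The same argument replaces $\sigma_i$ by $\mu_i$, and gives
\[
\Lh(Q(\sigma))=\sum_{i\to j}\Lh(\mu_i\cdot J_{ij}\nu_j)+O(\eps W).
\]
Each summand is an expectation under a true probability distribution, so we may apply \eqref{eq:split} pointwise. Moreover $\nu_j$ is a conditional expectation of $\mu_j$, so $\Lh(q_{ji}(\nu_j))\le\Lh(q_{ji}(\mu_j))$ by Jensen's inequality. We conclude that
\begin{equation}\label{eq:decouple}
\Lh(Q(\sigma))\le\sum_i\Lh(q_i(\mu_i))+O(\eps W).
\end{equation}

\emph{Step 3: preparing the new qubits.} For $|v|\le1$, let
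\[
\ket{\chi_v}=\big(\sqrt{\I+v\cdot\sigma}\otimes\I\big)\frac{\ket{00}+\ket{11}}{\sqrt2}.
\]
This is a unit vector whose first qubit has Bloch vector $v$, and
\[
\bra{\chi_v}(\I-\Pi)\ket{\chi_v}=\tfrac12\big(1-\sqrt{1-|v|^2}\big)\le\tfrac14\big(|v|^2+|v|^4\big).
\]
Given the outcomes $y$, prepare every pair $(i,t)$ in the state $\chi_{\eps\mu_i}$, and then discard $y$. Let $L'$ be $\Lh$ followed by this channel. In the Heisenberg picture, a positive semidefinite operator on $b$ qubits is mapped to a positive semidefinite operator on at most $(N^2+N+1)b$ sites. So $L'$ has the stated positivity.

We have $\Lh(\sigma_i\cdot\mu_i)=\Lh(|\mu_i|^2)$ and $\Lh(X_i)=\Lh(\mu_i^x)$. Substituting into \eqref{eq:aux} gives
\[
L'(H'(m))\le\Lh(H^{\rm hv})-\sum_i\Lh(q_i(\mu_i))+\frac{\eps^2}2\sum_i\kappa_i .
\]
The last term is $O(\eps W)$. Now use \eqref{eq:decouple} and \eqref{eq:weak}.
\end{proof}

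\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m$ from Lemma~\ref{lem:true}, and put $k=\lceil\eps^{-4}\log(1/\eps)\rceil$ and $b=(2N+1)^k$. Then $W'(\log k)/k=O(\eps W)$. By Theorem~\ref{thm:local}(i), the operator $H'(m)-H'(m)_{\min}$ plus a constant of size $O(\eps W)$ is a sum of positive semidefinite operators, each on at most $b$ qubits. For every pseudo-state $L$ of level $r\ge3N^2b$, Lemmas~\ref{lem:pseudo} and~\ref{lem:true} therefore give
\[
L(H)\ge L'(H'(m))-O(\eps W)\ge H'(m)_{\min}-O(\eps W)\ge H_{\min}-O(\eps W).
\]
Since $\log(3N^2b)=O(\eps^{-4}\log^2(1/\eps))=O(\eps^{-5})$, we can take $\eps=O((\log r)^{-1/5})$ once $r$ exceeds an absolute constant. For smaller $r$, use the termwise bound $H_r\ge-3W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{sec:dich}

Applying the same unitary to all qubits diagonalizes $J$ and puts $\lambda_{\max}(J)$ in the $z$ position. In case (i) every $J$-Hamiltonian then has the form \eqref{eq:SF}, and Theorem~\ref{thm:main} applies.

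In case (ii), rescale so that $\lambda_{\min}(J)=-1$ and $\lambda_{\max}(J)<1$. Let $\mathcal V=\ker(J+1)$ and $d=\dim\mathcal V$. For unit vectors $v,v'\in\R^3$,
\begin{equation}\label{eq:twin}
1-v\cdot Jv'\ge0,\quad\text{with equality exactly when } v'\in\mathcal V\text{ and }v=-v' .
\end{equation}
Constants in this section may depend on $J$. We pass through a problem about unit vectors, as in Piddock's hardness proof for quantum max-cut \cite{Pid}. Other transfers of classical lower bounds to the noncommutative hierarchy appear in \cite{KN}.

We use the following theorem of Grigoriev and Schoenebeck \cite{Gri1,Sch}. There is $c_0>0$ such that for all large $n_0$ there is a system of $M=\Theta(n_0)$ equations $x_ix_jx_l=\theta$ in $x\in\{\pm1\}^{n_0}$, each on three distinct variables and with $\theta\in\{\pm1\}$, with two properties. Every assignment violates at least $M/3$ equations. There is also a linear functional $\widetilde{\mathbb E}$ on functions on the cube with $\widetilde{\mathbb E}1=1$, with $\widetilde{\mathbb E}|f|^2\ge0$ for $\deg f\le c_0n_0$, and with $\widetilde{\mathbb E}(x_ix_jx_l)=\theta$ for each equation.

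\paragraph{A gadget.} Introduce unknown unit vectors $e_1,\dots,e_d$, and one unknown unit vector $v_i$ for each variable. To the equation $x_ix_jx_l=\theta$ associate the linear relations
\[
e_a+e_{a'}=\sqrt2\,u\ \ (a<a'),\qquad v_p+e_a=\sqrt2\,u\ \ (p\in\{i,j,l\},\ a\ge2),\qquad v_i+v_j+v_l-\theta e_1=2u,
\]
where $u$ stands for a new unknown unit vector in each relation. Suppose that all vectors lie in $\mathcal V$. The first two families can be satisfied exactly when the $e_a$ are orthonormal and $v_p=x_pe_1$ with $x_p=\pm1$. The last relation can then be satisfied exactly when $|x_i+x_j+x_l-\theta|=2$, that is, when $x_ix_jx_l=\theta$.

The sum of the squared residuals of these relations is a constant plus a linear combination of inner products $v\cdot v'$ of distinct unknowns. Give each unknown $v$ in the gadget a new twin $\bar v$. In each term with a negative coefficient, replace $v'$ by $-\bar v'$, so that all coefficients become nonnegative. Then replace each inner product $v\cdot v'$ by $-v\cdot Jv'$, and add the penalty $\Lambda\sum_v(1-v\cdot J\bar v)$. Call the resulting function $G$. By \eqref{eq:twin}, where the penalty vanishes all vectors lie in $\mathcal V$ and $G$ equals the sum of squared residuals.

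Call a configuration \emph{bad} if there are signs $x_i,x_j,x_l$ that violate the equation and satisfy $x_p\,v_p\cdot e_1\ge0$ for $p\in\{i,j,l\}$. Bad configurations form a compact set, so $G\ge\gamma$ on those with zero penalty, for some $\gamma>0$. By compactness we can fix $\Lambda$ so large that $G\ge-\gamma/10$ everywhere and $G\ge9\gamma/10$ on all bad configurations. We choose $\gamma$ and $\Lambda$ to work for both values of $\theta$.

The sum of the gadgets of all equations has the form $B+\mathcal C(v)$, where $B$ is a constant and $\mathcal C(v)=-\sum_{p<p'}w_{pp'}v_p\cdot Jv_{p'}$. Here $p$ now runs over all $O(M)$ unknowns, and the weights are nonnegative with sum $O(M)$. The signs of the $v_i\cdot e_1$ violate at least a third of the equations, so
\begin{equation}\label{eq:sound}
B+\min\mathcal C\ge\gamma M/5 .
\end{equation}

\paragraph{The ground state energy.} Replace each unknown $p$ by $q$ qubits, let $\bar\sigma_p$ be the average of their Pauli vectors, and set $H=\mathcal C(\bar\sigma)$. This is a $J$-Hamiltonian. We use Lieb's coherent state representation \cite{Lieb}: in the irreducible representation of spin $S$, the spin operator is $(S+1)\int v\,d\mathsf P(v)$ for a POVM $\mathsf P$ on the unit sphere. Decompose each group of $q$ qubits into irreducible representations, which have $S\le q/2$. In each sector, $H$ is bounded below by the minimum of $\mathcal C$ over vectors of length at most $1+2/q$. Since $\mathcal C$ is affine in each vector and homogeneous of degree two,
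\[
H_{\min}\ge(1+2/q)^2\min\mathcal C .
\]
By \eqref{eq:sound}, a large constant $q$ gives $H_{\min}\ge-B+\gamma M/10$.

\paragraph{The pseudo-state.} For $x\in\{\pm1\}^{n_0}$, take a fixed orthonormal basis $e_a$ of $\mathcal V$ and set $v_i=x_ie_1$. Solve each relation for its own vector $u$, taking $u=e_1$ if the solution is not a unit vector, and set $\bar v=-v$. Every vector then depends on at most three coordinates of $x$, and a gadget vanishes whenever its equation holds. Let $V(x)\ket0$ be the product state with these Bloch vectors, where each tensor factor of the unitary $V(x)$ depends on at most three coordinates. Define
\[
L(A)=\widetilde{\mathbb E}\,\bra0V(x)^\dagger AV(x)\ket0 .
\]
If $\deg A\le r$, each function $\bra sV(x)^\dagger AV(x)\ket0$ has degree at most $3r$. Thus $L$ is a pseudo-state of level $r$ whenever $3r\le c_0n_0$. On the three variables of an equation, $\widetilde{\mathbb E}$ is a probability distribution supported on its solutions, so $L(H)=-B$.

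Therefore $H_{\min}-H_r\ge\gamma M/10$ for $r\le c_0n_0/3$, while $\|H\|=O(M)$ and there are $O(n_0)$ qubits. Adding idle qubits gives an instance for every large $n$. \qed

\section{Conclusion and future work}

We have shown that a fixed level of the SOHS hierarchy reaches any fixed relative accuracy on all real Suzuki--Fisher Hamiltonians. Among single symmetric two-body interactions with nonnegative weights, these are, up to rotation, the only ones with this property.

Three questions remain open. The first is the optimal rate, which lies between the bounds of Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. Our upper bound is far too weak to account numerically for the accuracy of the first few levels. Its logarithm comes from paying for a whole ball, although each term of the expansion involves few qubits. The second question concerns complex Suzuki--Fisher Hamiltonians, which allow $Y$ fields and $XY$ couplings. The Lee--Yang theorem holds for them, but our certificate needs a positive ground state. The third is whether Theorem~\ref{thm:dich} extends to families of several interactions, or to interactions with one-body terms.

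\begin{thebibliography}{99}\small
\bibitem{ABRB} A.~Almasi, D.~Bug\'ar, C.~Rouz\'e and P.~Brown. Convergence rates of Sum-of-Hermitian-Squares hierarchies for the Pauli algebra. arXiv:2606.04940 (2026).
\bibitem{And} P.~W.~Anderson. Limits on the energy of the antiferromagnetic ground state. Phys. Rev. 83 (1951).
\bibitem{Apte} A.~Apte, E.~Lee, K.~Marwaha, O.~Parekh, L.~Sinjorgo and J.~Sud. A 0.8395-approximation algorithm for the EPR problem. Preprint (2025).
\bibitem{Asano} T.~Asano. Theorems on the partition functions of the Heisenberg ferromagnets. J. Phys. Soc. Japan 29 (1970).
\bibitem{Bar} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer (2016).
\bibitem{BH} F.~Brand\~ao and A.~Harrow. Product-state approximations to quantum states. Commun. Math. Phys. 342 (2016).
\bibitem{BGLW} S.~Bravyi, D.~Gosset, Y.~Liu and B.~Wong. Efficient quantum algorithm for Heisenberg spin systems. arXiv:2607.14401 (2026).
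\bibitem{DK} N.~Datta and T.~Kennedy. Expansions for one quasiparticle states in spin 1/2 systems. J. Stat. Phys. 108 (2002).
\bibitem{Gri1} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259 (2001).
\bibitem{Gri2} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity 10 (2001).
\bibitem{HMS} A.~Harrow, S.~Mehraban and M.~Soleimanifar. Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems. STOC (2020).
\bibitem{Has} M.~B.~Hastings. Field theory and the sum-of-squares for quantum systems. arXiv:2302.14006 (2023).
\bibitem{HM} J.~W.~Helton and S.~McCullough. A Positivstellensatz for non-commutative polynomials. Trans. Amer. Math. Soc. 356 (2004).
\bibitem{King} R.~King. An improved approximation algorithm for quantum max-cut on triangle-free graphs. Quantum 7, 1180 (2023).
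\bibitem{KT} J.~R.~Kirkwood and L.~E.~Thomas. Expansions and phase transitions for the ground state of quantum Ising lattice systems. Commun. Math. Phys. 88 (1983).
\bibitem{KLM} I.~Klep, N.~Leijenhorst and V.~Magron. Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians. arXiv:2605.29959 (2026).
\bibitem{KN} N.~Kocurek and C.~Nirkhe. Spectral certificates and non-commutative sum-of-squares lower bounds for Hamiltonians. arXiv:2511.02264 (2025).
\bibitem{Lieb} E.~H.~Lieb. The classical limit of quantum spin systems. Commun. Math. Phys. 31 (1973).
\bibitem{LRB} S.-K.~Lin, R.~Rivera Cardoso and R.~Bondesan. Local relaxation hierarchies for quantum ground state energies: convergence guarantees and message passing algorithms. arXiv:2609.40336 (2026).
\bibitem{MS} K.~Marwaha and J.~Sud. A complexity phase transition at the EPR Hamiltonian. arXiv:2604.13026 (2026).
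\bibitem{Pid} S.~Piddock. Quantum Max-Cut is NP hard to approximate. Preprint (2025).
\bibitem{PNA} S.~Pironio, M.~Navascu\'es and A.~Ac\'in. Convergent relaxations of polynomial optimization problems with noncommuting variables. SIAM J. Optim. 20 (2010).
\bibitem{RT} C.~Rayudu and J.~Takahashi. Spectral gap of Lee-Yang Hamiltonians. arXiv:2607.10765 (2026).
\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS (2008).
\bibitem{SF} M.~Suzuki and M.~E.~Fisher. Zeros of the partition function for the Heisenberg, ferroelectric, and general Ising models. J. Math. Phys. 12 (1971).
\bibitem{Wang} J.~Wang, D.~Jansen, I.~Frerot, M.-O.~Renou, V.~Magron and A.~Ac\'in. Scalable ground-state certification of quantum spin systems via structured noncommutative polynomial optimization. arXiv:2604.01555 (2026).
\bibitem{Wei} D.~Wei. Generators of stability-preserving semigroups, spectral gaps, and classical ground-state computation. arXiv:2609.26802 (2026).
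\bibitem{WBGL} B.~Wong, S.~Bravyi, D.~Gosset and Y.~Liu. Lee-Yang tensors and Hamiltonian complexity. arXiv:2602.03605 (2026).
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:LY} and~\ref{lem:var}}\label{app:stable}

We first recall Asano's contraction. Suppose that $A+Bu+Cv+Duv$ is stable, where $A,B,C,D$ are polynomials in further variables. Fix those variables in $\D$ and set $u=v$. The resulting polynomial has no root in $\D$, so $A\ne0$ and $|D|\le|A|$. Hence $A+\rho D$ is stable for $0<\rho<1$, and $A+D$ is stable or zero by Hurwitz's theorem.

The \emph{symbol} of a matrix $M$ on some of the qubits is $\sum_{s,s'}M_{ss'}z^sw^{s'}$. Repeated contraction gives two facts.
\begin{enumerate}
\item[(a)] An invertible matrix with a stable symbol maps stable vectors to stable vectors.
\item[(b)] If $\psi$ and $\psi'$ are stable and $0<\rho<1$, then $\psi^\top\diag(1,\rho)^{\otimes n}\psi'\ne0$.
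\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:LY}]
(i) The vector $\ket{0^n}$ is stable. By the Trotter formula and Hurwitz's theorem, it suffices to write $-H$ as a sum of terms whose exponentials, at all positive times, preserve stability.

The symbol of $e^{\zeta Z}$ is $e^\zeta+e^{-\zeta}zw$, which is stable for $\re\zeta\ge0$. For real $g$, the symbol of $e^{gX}$ is proportional to $(1+tw)+z(w+t)$ with $t=\tanh g$. It is stable because $|w+t|<|1+tw|$ on $\D$.

The cone $c\ge\max(|a|,|b|)$ is generated by the four points $(\pm1,\pm1,1)$. Conjugation by $Z_i$ preserves stability and negates $a$ and $b$. So we need only consider $XX+YY+ZZ=2\,\mathrm{SWAP}-\I$ and $XX-YY+ZZ=4\Pi-\I$. After naming the variables suitably, both exponentials have a symbol proportional to
\[
(1+z_1z_2)(1+z_3z_4)+t(1+z_1z_4)(1+z_3z_2),\qquad t\ge0 .
\]
Dividing by $(1+z_1z_4)(1+z_3z_4)$ gives $f(z_1)+tf(z_3)$, where $f(z)=(1+zz_2)/(1+zz_4)$. The set $f(\D)$ is a disc or a point, and it does not contain $0$. By convexity the symbol does not vanish.

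(ii) By \eqref{eq:cube}, $-H$ has nonnegative off-diagonal entries on the cube, and it is irreducible because all $h_i>0$. The Perron--Frobenius theorem gives a unique positive ground state. The vector $\ket{0^n}$ is the constant function, so it overlaps this state, and the limit follows. The limit is stable by (i) and Hurwitz's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Assume $w\ne0$. Let $A=\sum_jw_j\sigma_j^\alpha$, $\rho=e^{-\tau}$ and $\Delta=\diag(1,\rho)$. The function $F(\zeta)=\bra\phi e^{\zeta A}\ket\phi$ is a positive multiple of
\[
\psi^\top\Delta^{\otimes n}\Big(\bigotimes_j\Delta e^{\zeta w_j\sigma^\alpha}\Delta\Big)\Delta^{\otimes n}\psi .
\]
Let $|\zeta|<r_0:=\tau/(4\|w\|_\infty)$. On $\D^2$, the symbol of $\Delta e^{\zeta w_j\sigma^\alpha}\Delta$ differs from the symbol of $\Delta^2$ by at most $2(e^{\tau/4}-1)\le1-\rho^2$. The latter symbol has modulus greater than $1-\rho^2$, so the former is stable. By (a) and (b), $F$ has no zeros in this disc.

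Now $\log F(0)=0$ and $\re\log F\le r_0\|w\|_1$ on the disc. The second Taylor coefficient of $\log F$ is $\frac12\Var_\phi(A)$. Carath\'eodory's inequality, applied to $r_0\|w\|_1-\log F(r_0\omega)$, gives $\frac12r_0^2\Var_\phi(A)\le2r_0\|w\|_1$, as claimed.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Let $n=4r+1$. After a common rotation of all qubits,
\[
H=-\sum_{i<j}(X_iX_j+Y_iY_j-Z_iZ_j)=-\sum_{i<j}\sigma_i\cdot\sigma_j+\Big(\sum_iZ_i\Big)^2-n .
\]
Since $n$ is odd, $H_{\min}\ge-\binom n2+1-n$. Also $\|H\|\le3\binom n2\le30r^2$. It suffices to find a pseudo-state of level $r$ with value $-\binom n2-n$.

Let $\sinc u=\sin(\pi u)/(\pi u)$, and for $f$ on $\{0,1\}^n$ put $\Sigma_t(f)=\sum_s\sinc(t-|s|)f(s)$. With binomial coefficients defined by the Gamma function, $\sinc u=\binom0u$. Pascal's rule then gives
\[
\Sigma_t\Big(\prod_{i\in S}s_i\Big)=\binom{n-|S|}{t-|S|}=\binom nt\prod_{a=0}^{|S|-1}\frac{t-a}{n-a}.
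\]
So for $0<t<n$, $\Sigma_t$ is a positive multiple of Grigoriev's knapsack functional. By \cite{Gri2}, $\Sigma_t(|f|^2)\ge0$ if $\deg f\le r$ and $r-1<t<n-r+1$.

Put $\ket{D_j}=\sum_{|s|=j}\ket s$ and define
\[
L(A)=\binom n{n/2}^{-1}\sum_{j=0}^n\sinc(n/2-j)\,\bra{D_j}A\ket{D_j}.
\]
Then $L(\I)=1$. If $\deg A\le r$, write $A=\sum_{|p|\le r}A_p$, where $A_p$ changes the Hamming weight by $p$ and has degree at most $r$. The function $f_p(s)=\sum_{s'}\bra sA_p\ket{s'}$ has degree at most $r$, and
\[
\binom n{n/2}L(A^\dagger A)=\sum_{|p|\le r}\Sigma_{n/2+p}(|f_p|^2)\ge0,
\]
because $r+\frac12\le n/2+p\le3r+\frac12$. The vectors $\ket{D_j}$ are symmetric, so $L(\sigma_i\cdot\sigma_j)=1$. Finally, the formula for the moments gives $\Sigma_{n/2}((n-2|s|)^2)=0$, so $L((\sum_iZ_i)^2)=0$. Hence $L(H)=-\binom n2-n$. \qed

\end{document}
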